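\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ind}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat\Gamma}

\title{A Uniform Improvement of Online Hierarchical Selection\\ with Rate-Optimal Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
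\begin{document}
\maketitle

\begin{abstract}
Online Hierarchical Selection (OHS) controls the false discovery rate (FDR) at every time when candidates arrive from exchangeable groups. We observe that, for any fixed spending sequence, it makes only finitely many selections, however long the stream and however good the predictor. We then construct OHS$^+$, which selects everything that OHS selects on every sample path and controls the FDR at the same level under the same assumptions. Consider a balanced design with $T_0$ calibration points and $t$ candidates. Under a margin condition and for large samples, the rate of true selections of OHS$^+$ is within $O(T_0^{-1/2}+t^{-1/2})$ of that of the best score threshold in hindsight, even with one calibration point per group. The main ingredient is \emph{Hierarchical Surplus Selection}, a procedure that needs no spending sequence. For arbitrary calibration sizes and arrival shares, including unseen groups, we determine the minimax order of the shortfall in power and show that this procedure attains it. Extensions cover group-specific thresholds and arrival orders that depend on the data.
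\end{abstract}

\section{Introduction}
Screening decisions are often made on a stream of candidates whose outcomes are not yet known and who belong to different groups. Two regimes are typical:
\begin{itemize}[nosep]
\item \emph{A few large groups}, such as hospitals, each with many labeled records.
\item \emph{Many small groups}, such as households or schools, each with few labeled records or none.
\end{itemize}
In both, a procedure should limit false selections at all times and keep finding good candidates for as long as they arrive.

Conformal selection \citep{jin} controls the FDR for exchangeable data and any predictor. \citet{lee} treat hierarchical data offline. \citet{liu} treat exchangeable streams, using the online Benjamini--Hochberg (BH) procedure of \citet{fischer}. \citet{sun} combine the two settings. Their procedure OHS averages a within-group and a between-group e-value and applies online e-BH. Their main result (their Theorem~3.3) is that $\FDR(t)\le\alpha$ for all $t$ under hierarchical exchangeability and content-free arrivals. To our knowledge this is the best guarantee available for hierarchical streams.

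That theorem says nothing about power, and the procedure has a structural limitation. Its e-values are bounded and its spending sequence is summable, so the number of selections stays bounded as the stream grows. Randomization does not remove this limitation, and neither do the donations with which \citet{xu} recently improved online e-BH.

In this paper we strengthen the theorem of \citet{sun} under its own assumptions.
\begin{enumerate}[nosep]
\item Hierarchical Surplus Selection (HSS) controls the FDR at all times. Its shortfall from the best threshold in hindsight obeys an explicit bound with no logarithmic factor in the sample sizes (Theorem~\ref{thm:hss}).
\item For every design, the minimax shortfall has order $\sqrt{v_t}$, with $v_t$ given in \eqref{eq:v}, and HSS attains it. The lower bound also covers offline procedures (Theorem~\ref{thm:opt}).
\item OHS$^+$ contains OHS on every sample path and has the same FDR level. When the calibration weights are balanced or spread over many groups, it eventually obeys the power bound of HSS (Theorem~\ref{thm:main}, our main result). This applies to the sampled, averaged, centered and randomized versions of OHS.
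\end{enumerate}
The FDR guarantees hold at every sample size. The power bounds have large constants and should be read as large-sample results.

Several ingredients have precedents. For exchangeable data, thresholds have been calibrated through confidence bounds by \citet{ltt}, \citet{gazin} and \citet{song}. Our nested family of rules is the ROC convex hull of \citet{provost}. Concentration for signed weighted sums of exchangeable variables is studied by \citet{barber} and \citet{cheng}. We need a two-level version that is uniform over thresholds, and derive it by a comparison with sampling with replacement in the spirit of \citet{hoeffding}, followed by the symmetrization argument of \citet{marcus}. The randomized switch in OHS$^+$ borrows the idea of a noisy threshold from differential privacy \citep{dwork}.

Section~\ref{sec:setup} gives the assumptions and the benchmark. Section~\ref{sec:method} presents the procedures and their guarantees, Section~\ref{sec:ext} two extensions, and Section~\ref{sec:disc} the limitations. The appendices contain the proofs.

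\section{Problem Setup}\label{sec:setup}
We have $T_0\ge1$ calibration observations $(X_i,Y_i,L_i)$, $-T_0<i\le0$, with group labels $L_i\in[K]$. At times $t=1,\dots,T$ we see $(X_t,L_t)$ but never $Y_t$. For a given function $c$, let $\theta_i=\ind\{Y_i\ge c(X_i)\}$, and call $i$ null if $\theta_i=0$. A procedure reports nested sets $\cR_1\subseteq\cR_2\subseteq\cdots$ with $\cR_t\subseteq[t]$. Thus a candidate may be selected late, but a selection is final. For $\alpha\in(0,1)$ we require
\[
\FDR(t)=\E[\FDP(\cR_t)]\le\alpha\quad\text{for all }t,\qquad
\FDP(R)=\frac{\sum_{i\in R}(1-\theta_i)}{|R|\vee1}.
\]
Each observation has a real score $S_i$, a fixed function of $X_i$. Small scores are promising.

\subsection{Hierarchical Streaming Data}
Group $k$ has a block $Z_{k,1},Z_{k,2},\dots$ of feature--response pairs, and its $j$th observation is $Z_{k,j}$. The assumptions are those of \citet{sun}.

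\begin{assumption}[Hierarchical exchangeability]\label{ass:he}
The law of the array is unchanged by (1) permuting the entries of any one block, and (2) permuting the blocks.
\end{assumption}
\begin{assumption}[Content-free arrival order]\label{ass:flow}
The schedule $(L_i)_{-T_0<i\le T}$ is independent of the array.
\end{assumption}

We condition on the schedule throughout. Let $N$ be the largest number of observations it draws from one group. That block has length at least $N$ almost surely, and by exchangeability so does every block. We may therefore work with the first $N$ columns, a $K\times N$ array that satisfies Assumption~\ref{ass:he}.

Let $m_k\ge0$ be the number of calibration observations in group $k$, null or not, and let $K_0=|\{k:m_k>0\}|$. Let $w_k(t)$ be the share of group $k$ among the first $t$ candidates, and $w_{\rm new}(t)=\sum_{k:m_k=0}w_k(t)$. The difficulty of a design will be measured by
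\begin{equation}\label{eq:v}
v_t=\frac1t+\sum_{k=1}^K\frac{w_k(t)^2}{m_k+1}+\frac{w_{\rm new}(t)^2}{K_0}.
\end{equation}

\subsection{The Hindsight Benchmark}
A \emph{rule} is a nonincreasing function $\varphi:\mathbb R\to[0,1]$, read as a selection probability. On a finite set of scores, every rule is a mixture of threshold rules $\ind\{\cdot\le s\}$. Define
\[
P_t\varphi=\frac1t\sum_{i=1}^t\theta_i\varphi(S_i),\qquad
Q_t\varphi=\frac1t\sum_{i=1}^t(1-\theta_i)\varphi(S_i),\qquad
G_t\varphi=\alpha P_t\varphi-(1-\alpha)Q_t\varphi .
\]
We call $G_t\varphi$ the \emph{surplus}. A threshold rule has FDP at most $\alpha$ exactly when its surplus is nonnegative. The benchmark, the margin and the shortfall of a set $R$ are
\[
O_t=\max\{P_t\varphi:G_t\varphi\ge0\},\qquad
\Gamma_t=\max_\varphi G_t\varphi,\qquad
\Delta_t(R)=\Bigl(O_t-\frac1t\sum_{i\in R}\theta_i\Bigr)_+ .
\]
The benchmark uses the unobserved labels. We measure power by $\E[\Delta_t;\Gamma_t\ge g]$, where $\E[X;A]=\E[X\ind_A]$. The event $\{\Gamma_t\ge g\}$ says that some threshold meets the FDP constraint with room to spare, and on it $O_t\ge g$. No smoothness or independence is assumed.

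\section{Methodology}\label{sec:method}
\subsection{Saturation of OHS}
OHS applies online e-BH to $E_t=a_tE_{t,w}+(1-a_t)E_{t,b}$. The weights $a_t\in[0,1]$ and the spending sequence $\gamma_t\ge0$, $\sum_t\gamma_t\le1$, are deterministic. The within-group and between-group e-values are built from ranks, with rank fractions $q_w$ and $q_b$, a score monotone in the response, and random tie-breaking. Let $\cR^0_t$ be the selection set and $M=\max\{1/q_w,1/q_b\}$. By construction $E_i\le M$, and
\begin{equation}\label{eq:self}
U_i\le\alpha\gamma_i|\cR_t^0|\,E_i\qquad(i\in\cR^0_t).
\end{equation}
Here $U_i=1$ for the basic procedure, and the $U_i$ are independent uniforms for the randomized one. Under Assumptions~\ref{ass:he}--\ref{ass:flow}, \citet{sun} prove
\begin{equation}\label{eq:facts}
\begin{gathered}
\E[(1-\theta_t)E_{t,w}]\le\Prob(\theta_t=0),\qquad \E[(1-\theta_t)E_{t,b}]\le1,\\
\E[\FDP(\cR_t^0)]\le\alpha\sum_{i=1}^t\gamma_i\,\E[(1-\theta_i)E_i].
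\end{gathered}
\end{equation}
The first bound is their (A.2). The second is their Theorem~3.2, with Remarks~3.5--3.6 for the averaged and centered versions. The third is in their Appendices~A.3 and~A.6. We use nothing else about OHS.

\begin{proposition}[Saturation]\label{prop:sat}
Let $\mu(k)=\sum_{i\ge1}\min\{1,\alpha M\gamma_ik\}$. There is a least integer $k_0\ge1$ with $\mu(k_0)\le k_0/6$. For all $t$ and all $k\ge k_0$, we have $\Prob(|\cR_t^0|\ge k\mid\text{data})\le2^{1-k}$.
\end{proposition}

So $|\cR_t^0|/t\to0$ on an unbounded stream. For example, the main simulation of \citet{sun} has $M=400$ and $\gamma_t=0.05(0.95)^{t-1}$. At $\alpha=0.1$ without randomization, \eqref{eq:self} forces the largest selected index $i$ to satisfy $2i(0.95)^{i-1}\ge1$, that is, $i\le105$.

The same proof covers the feedback procedure of \citet{sun} and, with $M=T_0+1$, the procedure of \citet{liu}. The donations of \citet{xu} total at most $\sum_i\gamma_i\le1$. A set $R$ of size $k$ then requires $\sum_{i\in R}(1/(\alpha k)-\gamma_iE_i)_+\le1$. This forces $\mu(k)\ge(1-\alpha)k$, which fails for large $k$.

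\subsection{Hierarchical Surplus Selection}
HSS does not assign evidence to single candidates. It estimates the surplus of a rule over the whole stream, so that estimation errors from different groups can cancel.

\paragraph{Weighted calibration.}
Fix a probability vector $b$ on $[K]$ with $b_k=0$ when $m_k=0$. Put
\[
\widehat P\varphi=\sum_{i\le0}\frac{b_{L_i}}{m_{L_i}}\theta_i\varphi(S_i),\qquad
\widehat Q\varphi=\sum_{i\le0}\frac{b_{L_i}}{m_{L_i}}(1-\theta_i)\varphi(S_i),
\]
and let $\widehat G=\alpha\widehat P-(1-\alpha)\widehat Q$ and $\hG=\max_\varphi\widehat G\varphi\in[0,\alpha]$. The accuracy of these estimates is governed by
\begin{equation}\label{eq:r}
\rho=\Bigl(\sum_{k:m_k>0}\frac{b_k^2}{m_k}\Bigr)^{1/2},\qquad r_t=\rho+\|w(t)-b\|_2+\frac2{\sqrt t}.
\end{equation}
By Cauchy--Schwarz, $\rho\ge T_0^{-1/2}$.

\paragraph{Nested rules.}
Plot the points $(\widehat P\varphi+\widehat Q\varphi,\widehat P\varphi)$ for the zero rule and for the thresholds at calibration scores of positive weight. Let $H$ be their least concave majorant on $[0,1]$; it is nondecreasing. Let $\varphi^z$ be the mixture of two adjacent vertices of $H$ that attains $(z,H(z))$. Then $\varphi^z$ increases pointwise with $z$, and $\widehat G\varphi^z=H(z)-(1-\alpha)z$. For $0\le x\le\hG$, let $\varphi_x$ be $\varphi^z$ at the largest $z$ with $\widehat G\varphi^z\ge x$. Every rule lies on or below $H$, so
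\begin{equation}\label{eq:path}
\varphi_x\text{ maximizes }\widehat P\varphi\text{ subject to }\widehat G\varphi\ge x,\qquad
\widehat P\varphi_x\ge\hG,\qquad
\varphi_x\ge\varphi_{x'}\text{ for }x\le x'.
\end{equation}
We call $x$ the \emph{reserve}. Give each candidate an independent uniform mark $\omega_i$, and write $A_t(\varphi)=\{i\in[t]:\omega_i\le\varphi(S_i)\}$.

\paragraph{Choosing the reserve.}
Let $\eps_1\ge\eps_2\ge\cdots>0$ be tolerances that depend only on the schedule. Call $t$ \emph{regular} if $8r_t\le\eps_t$. The default $\eps_t=24\min_{u\le t}r_u$ can be computed online. Let $\Lambda(y)=\sqrt{4+\log(1/y)}$, with $\Lambda(0)=\infty$.

\begin{algorithm}[HSS]
Start from $\cR_0=\varnothing$. For $t=1,2,\dots$:
\begin{enumerate}[nosep,label=\arabic*:]
\item Compute the reserve $x_t=\eps_t\Lambda(\hG)$.
\item If $t$ is regular and $x_t\le\hG/2$, report $\cR_t=A_t(\varphi_{x_t})$. Otherwise report $\cR_t=\cR_{t-1}$.
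\end{enumerate}
\end{algorithm}

\begin{theorem}[Validity and power]\label{thm:hss}
Under Assumptions~\ref{ass:he}--\ref{ass:flow}, the HSS sets are nested and $\FDR(t)\le\alpha$ for all $t$. At every regular $t$ and for every $g\in(0,1]$,
\begin{equation}\label{eq:power}
\E[\Delta_t(\cR_t);\Gamma_t\ge g]\le\frac{8\Lambda(g/2)}{g}\,\eps_t .
\end{equation}
\end{theorem}

For shares $w$, let $b^*(w)$ give weight $w_k+w_{\rm new}/K_0$ to each group with $m_k>0$. Call a schedule \emph{steady} with shares $w$ if $\|w(u)-w\|_2\le u^{-1/2}$ for all $u$. Round-robin arrival is steady with uniform shares.

\begin{theorem}[Minimax shortfall]\label{thm:opt}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For any schedule and $t$, the choices $b=b^*(w(t))$ and $\eps_u\equiv8r_t$ make $t$ regular with $\eps_t\le40\sqrt{v_t}$. For a steady schedule, the default tolerances make all times regular, and $b=b^*(w)$ gives $\eps_t\le216\sqrt{v_t}$ for all $t$ at once.
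\item There are $c_0,g_0,t_0>0$, depending only on $\alpha$, such that for every schedule and $t\ge t_0$ some law satisfying Assumption~\ref{ass:he} has the following property. Let $R\subseteq[t]$ be computed from the calibration data, all candidate features and independent randomness. If $\E[\FDP(R)]\le\alpha$, then
\[
\E[\Delta_t(R);\Gamma_t\ge g_0]\ge c_0\sqrt{v_t}.
\]
\end{enumerate}
\end{theorem}

Thus for each fixed $g\le g_0$ the minimax shortfall has order $\sqrt{v_t}$, uniformly over designs. It tends to zero in both regimes of the introduction.

\begin{remark}[Unknown shares]
The choice of $b$ affects only power. If all $m_k\le m$, uniform weights on the calibrated groups give
\[
r_t\le2K_0^{-1/2}+\|w(t)\|_2+2t^{-1/2}\le6\sqrt{(m+1)v_t},
\]
because $1/K_0\le2\|w(t)\|_2^2+2w_{\rm new}(t)^2/K_0$. With groups of bounded calibration size, the optimal order therefore needs no knowledge of the shares.
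\end{remark}

\subsection{A Uniform Improvement of OHS}
Early in the stream OHS may select candidates that HSS does not. For the union of the two, the union bound gives only level $2\alpha$. Adding the HSS set only when it is large does not settle the matter, because the errors of OHS could be concentrated on the paths where nothing is added. We combine two observations. First, the within-group e-value leaves part of the level unspent whenever non-nulls exist. Second, a switch whose probability varies slowly on a logarithmic scale is nearly independent of the errors of OHS.

Assume $\kappa=1-\sum_i\gamma_i(1-a_i)>0$. The default weights of \citet{sun} satisfy $a_i\ge T_0/(T_0+K^2)$, so $\kappa$ is at least this number. Set
\[
\delta=\frac{\kappa^2}{3KT_0},\qquad \ell=\log\frac1\delta,\qquad
B=k_0+\Bigl\lceil\log_2\frac1\delta\Bigr\rceil,\qquad
\bar r=\rho+\|b-K^{-1}\ind\|_2 .
\]
Fix any $h\ge20\,\bar r^{1/2}\ell^{3/4}$, and let $\chi(y)=\delta^{(2-y/h)_+}\ind\{y\ge h\}$. Call $t$ \emph{eligible} if it is regular and $B/t\le\eps_t\le h/(8\sqrt\ell)$.

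\begin{algorithm}[OHS$^+$]
Before the stream starts, turn a switch on with probability $\chi(\hG)$, using independent randomness. Set $\mathcal S_0=\varnothing$. For $t=1,2,\dots$:
\begin{enumerate}[nosep,label=\arabic*:]
\item Run OHS at level $\alpha$ to obtain $\cR^0_t$.
\item If the switch is on and $t$ is eligible, set $\mathcal S_t=A_t(\varphi_{x_t+\eps_t})$, where $x_t=h/2$ if $\hG\le4h$ and $x_t=\eps_t\Lambda(\hG)$ if $\hG>4h$. Otherwise set $\mathcal S_t=\mathcal S_{t-1}$.
\item Report $\cR_t^+=\cR_t^0\cup\mathcal S_t$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Uniform improvement]\label{thm:main}
Under Assumptions~\ref{ass:he}--\ref{ass:flow}:
\begin{enumerate}[label=(\alph*),nosep]
\item the sets $\cR_t^+$ are nested, and $\cR_t^+\supseteq\cR_t^0$ for all $t$ on every sample path;
\item $\E[\FDP(\cR_t^+)]\le\alpha$ for all $t$;
\item at every eligible $t$, the set $\cR_t^+$ satisfies \eqref{eq:power} for every $g\in(8h,1]$.
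\end{enumerate}
\end{theorem}

Part (c) is informative when $\bar r$ is small. This is so when $b$ is spread over many groups, since $\bar r\le2\|b\|_2$. It is also so in balanced designs with any number of groups.

\begin{corollary}[Balanced designs]\label{cor}
Fix $\alpha$, $g$, $q_w$, $q_b$ and $(\gamma_t)$. Suppose that all $m_k$ are equal and arrivals are round-robin. Take $b$ uniform, $h=g/9$, and the default $a_t$ and $\eps_t$. There are constants $n_0$ and $C$, not depending on $K$, such that for $T_0\ge n_0$ and all $t\ge n_0\log^2T_0$,
\[
\E[\Delta_t(\cR_t^+);\Gamma_t\ge g]\le C\bigl(T_0^{-1/2}+t^{-1/2}\bigr),\qquad
\E[\Delta_t(\cR_t^0);\Gamma_t\ge g]\ge g\,\Prob(\Gamma_t\ge g)-\frac Ct .
\]
\end{corollary}

Here $v_t\ge1/t+1/(2T_0)$. By Theorem~\ref{thm:opt}, the rate for OHS$^+$ cannot be improved when $g\le g_0$.

\section{Extensions}\label{sec:ext}
\subsection{Selection with Group-specific Thresholds}
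With large groups one can compete with a stronger benchmark. Let a rule be a vector $(\varphi_1,\dots,\varphi_K)$, and replace $\varphi(S_i)$ by $\varphi_{L_i}(S_i)$ everywhere, including in $O_t$ and $\Gamma_t$. Form the concave majorant of each group and join all their edges in order of decreasing slope. This again yields a family satisfying \eqref{eq:path}. With $\rho_1=\sum_{k:m_k>0}b_k/\sqrt{m_k}$, redefine
\[
r_t=\rho_1+\|w(t)-b\|_1+2\sqrt{K/t},\qquad \bar r=\rho_1+\|b-K^{-1}\ind\|_1 .
\]
\begin{proposition}\label{prop:group}
Theorems~\ref{thm:hss} and~\ref{thm:main} hold with these definitions.
\end{proposition}
In the balanced design with $m$ calibration points per group, the resulting rate is $m^{-1/2}+\sqrt{K/t}$.

\subsection{Selection under Arbitrary Arrival Orders}
Return to a common threshold. Suppose that the calibration sizes and block lengths are deterministic, and assume only part (1) of Assumption~\ref{ass:he}. Each block is read from left to right, but the online group labels may depend on the entire array in any way.

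Fix a feasible deterministic \emph{planned} schedule with shares $w^\circ(u)$, and index the candidates by it. Let $u(t)$ be the largest $u$ such that the first $u$ planned candidates have arrived by time $t$. For $u\ge1$ put
\[
e_u=\max_{u\le u'\le T}\Bigl\{\|w^\circ(u')-b\|_1+9\sqrt{\log(6T_0u'^2)/u'}\Bigr\},\qquad x_u=8\rho\Lambda(\hG)+e_u .
\]
Let $\cR^\circ_u=A_u(\varphi_{x_u})$ if $u\ge1$ and $x_u\le\hG/2$, and $\cR^\circ_u=\varnothing$ otherwise. At time $t$ report $\cR^\circ_{u(t)}$.

\begin{proposition}\label{prop:arb}
These sets are nested, and $\E[\max_t\FDP(\cR^\circ_{u(t)})]\le\alpha$. Along the planned stream, each $\cR^\circ_u$ satisfies \eqref{eq:power} with $\eps_u=8\rho+e_u$.
\end{proposition}
This controls the FDR at arbitrary random times, without between-group exchangeability or Assumption~\ref{ass:flow}. Departures from the plan only delay selections.

\section{Discussion}\label{sec:disc}
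The assumptions behind OHS permit power close to that of the best threshold in hindsight. In balanced or widely spread designs this can be had without giving up any OHS selection or any part of the level.

The results have four limitations. First, the constants are far from practical. At the sample sizes in the experiments of \citet{sun}, the switch stays off and OHS$^+$ equals OHS; we report no experiments. Second, optimality refers to the expected positive shortfall, so a gain on one path does not offset a loss on another. Third, OHS$^+$ is guaranteed only at fixed times, as in the theorem it improves, although unrandomized OHS is also valid at stopping times. Finally, Proposition~\ref{prop:sat} concerns a fixed spending sequence. For a sequence tuned to a known horizon $T$, the number $k_0$ may grow with $T$, and OHS$^+$ may then have no eligible time. Theorems~\ref{thm:hss} and~\ref{thm:opt} are unaffected.

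Variance-sensitive deviation bounds should reduce the constants. It would also be useful to learn the weights $b$ from the stream.

\appendix
\numberwithin{equation}{section}
\section{Proofs for HSS}
\subsection{Auxiliary Lemmas}
We use the norm $\|X\|_{\psi_2}=\inf\{a>0:\E e^{X^2/a^2}\le2\}$. A \emph{subdistribution function} is a function $s\mapsto\Prob(V\le s)$ on $\mathbb R$, where $V$ takes finitely many values in $\mathbb R\cup\{\infty\}$.

\begin{lemma}\label{lem:dev}
Let $\xi_{kj}$ be a finite array of random subdistribution functions. Let $c_{kj}$ be constants with row sums $c_k$, and put $X=\sup_s|\sum_{k,j}c_{kj}\xi_{kj}(s)|$.
\begin{enumerate}[label=(\alph*),nosep]
\item If the array satisfies part (1) of Assumption~\ref{ass:he} and all $c_k=0$, then $\|X\|_{\psi_2}\le8(\sum c_{kj}^2)^{1/2}$.
\item If the array is $K\times N$, satisfies both parts, and $\sum_kc_k=0$, then
\[
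\|X\|_{\psi_2}\le8\Bigl(\sum_{k,j}(c_{kj}-c_k/N)^2\Bigr)^{1/2}+8\Bigl(\sum_kc_k^2\Bigr)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the unordered rows. Then $\xi_{kj}=f_{k,\sigma_k(j)}$, with fixed functions $f_{kl}$ and independent uniform permutations $\sigma_k$. Rows of length one have coefficient zero.

Consider a row of length $n\ge2$, and suppress its index. Draw $J(1),\dots,J(n)$ independently and uniformly from $[n]$. For each $l$ in the range of $J$, pick $j\in J^{-1}(l)$ uniformly and set $\sigma(j)=l$. Complete $\sigma$ to a permutation uniformly at random. The construction commutes with relabeling positions and values. Hence $\sigma$ is uniform, and $\Prob(J(j)=l\mid\sigma)$ equals a constant $p$ for $l=\sigma(j)$ and $(1-p)/(n-1)$ otherwise. Since $np$ is the expected size of the range of $J$, we have $p=1-(1-1/n)^n$. The coefficients of the row sum to zero, so
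\[
\E\Bigl[\sum_jc_jf_{J(j)}\Bigm|\sigma\Bigr]=\lambda\sum_jc_jf_{\sigma(j)},\qquad
\lambda=p-\frac{1-p}{n-1}=1-\Bigl(1-\frac1n\Bigr)^{n-1}\ge\frac12 .
\]

Do this independently in every row, and then draw $V_{kj}$ independently from $f_{k,J_k(j)}$. Unconditionally, the $V_{kj}$ are independent, and identically distributed within rows. With $c'_{kj}=c_{kj}/\lambda_k$, the process $Y(s)=\sum c'_{kj}\ind\{V_{kj}\le s\}$ is therefore centered. Its conditional mean given the permutations is $\sum c_{kj}\xi_{kj}(s)$.

Let $\Psi(y)=\exp\{y^2/(16\|c'\|_2^2)\}-1$, and let $\epsilon_{kj}$ be independent random signs. Apply Jensen's inequality, symmetrization, and L\'evy's maximal inequality with the terms ordered by $V_{kj}$:
\[
\E\Psi(X)\le\E\Psi\Bigl(2\sup_s\Bigl|\sum\epsilon_{kj}c'_{kj}\ind\{V_{kj}\le s\}\Bigr|\Bigr)
\le2\,\E\Psi\Bigl(2\Bigl|\sum\epsilon_{kj}c'_{kj}\Bigr|\Bigr)\le2(\sqrt2-1)<1 .
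\]
The last step uses $\E e^{Z^2/(4a^2)}\le\sqrt2$ for a centered sub-Gaussian $Z$ with variance proxy $a^2$. Thus $\|X\|_{\psi_2}\le4\|c'\|_2\le8\|c\|_2$.

(b) Write the sum as $\sum(c_{kj}-c_k/N)\xi_{kj}+\sum_kc_k\bar\xi_k$, where $\bar\xi_k$ is the average of row $k$. Apply (a) to the array and to the single exchangeable row $(\bar\xi_k)_{k\le K}$.
\end{proof}

Fix $t$ and a rule $\widehat\varphi$ determined by the calibration data. Let $p_t$ and $q_t$ be the numbers of non-nulls and nulls in $A_t(\widehat\varphi)$, divided by $t$. Define
\[
D_t=\max\Bigl\{\sup_\varphi|P_t\varphi-\widehat P\varphi|+|p_t-P_t\widehat\varphi|,\ \sup_\varphi|Q_t\varphi-\widehat Q\varphi|+|q_t-Q_t\widehat\varphi|\Bigr\}.
\]
We always take $\widehat\varphi$ to be the rule applied at time $t$, or zero if there is none. Put $\Xi(d)=e^{d^2}/100+d/2-1$, and note that $\Xi(d)\ge-1$ for $d\ge0$.

\begin{lemma}\label{lem:mom}
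If $t$ is regular and $d=D_t/\eps_t$, then $\E e^{d^2}\le3$, $\E d\le1.05$ and $\E\,\Xi(d)\le-1/3$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:dev}(b) to the functions $\theta\ind\{S\le s\}$. Use the coefficient $1/t$ for the first $t$ candidates, $-b_k/m_k$ for the calibration points of group $k$, and zero elsewhere. The row sums are $w_k(t)-b_k$. Centering the rows does not increase the Euclidean norm, which is at most $\rho+t^{-1/2}$. Given the data, $p_t-P_t\widehat\varphi$ is centered and sub-Gaussian with variance proxy $1/(4t)$, so its $\psi_2$ norm is at most $t^{-1/2}$. The first entry of the maximum therefore has $\psi_2$ norm at most $8r_t\le\eps_t$, and likewise the second. Hence $\E e^{d^2}\le2+2-1=3$. Jensen's inequality gives $\E d\le\sqrt{\log3}\le1.05$, and the last claim follows.
\end{proof}

\begin{lemma}\label{lem:fdp}
Let $0<x\le\Gamma/2\le1/2$, $\eps>0$ and $D,d,p,q\ge0$. Suppose that
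\[
p+q\le2,\qquad p\ge\Gamma-D,\qquad \alpha p-(1-\alpha)q\ge x-D,\qquad D-x\le\eps(d-\Lambda(\Gamma)).
\]
Then, with $0/0=0$,
\begin{equation}\label{eq:fdp}
\frac q{p+q}-\alpha\le\frac{2(D-x)_+}{\Gamma}-\frac{(x-D)_+}2\le\eps\,\Xi(d).
\end{equation}
\end{lemma}
\begin{proof}
Let $y=(1-\alpha)q-\alpha p\le D-x$. If $p+q=0$, then $D\ge x$ and the first inequality is clear. Otherwise the left side is $y/(p+q)$. If $D\le x$, this is at most $-(x-D)/2$. If $D>x$, we may assume $y>0$. Since $q\ge y$,
\[
\frac y{p+q}\le\frac y{p+y}\le\frac{D-x}{p+D-x}\le\frac{D-x}{\Gamma-x}\le\frac{2(D-x)}\Gamma .
\]
For the second inequality, write $\Lambda=\Lambda(\Gamma)\ge2$. Then $(x-D)_+\ge\eps(2-d)$, and
\[
(d-\Lambda)_+\le(d^2-\Lambda^2)_+/4\le e^{d^2-\Lambda^2}/4=\Gamma e^{d^2-4}/4 .
\]
Finally use $2e^4>100$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hss}}
\begin{proof}
The reserves are nonincreasing, so the sets are nested by \eqref{eq:path}. They change only at regular times, which are fixed given the schedule. It suffices to treat a regular $t$. Write $\eps,x,D$ for $\eps_t,x_t,D_t$.

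\emph{Validity.} If $\eps>\alpha$, then $x>\hG/2$ and $\cR_t$ is empty. Let $\eps\le\alpha$. When $x\le\hG/2$, \eqref{eq:path} gives $p_t\ge\hG-D$ and $\alpha p_t-(1-\alpha)q_t\ge x-D$. Lemma~\ref{lem:fdp} then gives
\[
\FDP(\cR_t)-\alpha\le\eps\,\Xi(D/\eps).
\]
When $x>\hG/2$, the set is empty and the same bound holds because $-\alpha\le-\eps$. Take expectations and use Lemma~\ref{lem:mom}.

\emph{Power.} Let $\varphi^*$ attain $O_t$ and let $\varphi^{\max}$ attain $\hG$. Then $\widehat G\varphi^*\ge-D$ and $\widehat P\varphi^*\ge O_t-D$. Suppose that the rule $\varphi_{x'}$ is applied with some reserve $x'\le2x$; for HSS, $x'=x$. Put $\lambda=(x'+D)/\hG$. If $\lambda\le1$, the rule $(1-\lambda)\varphi^*+\lambda\varphi^{\max}$ has estimated surplus at least $x'$. By \eqref{eq:path}, $p_t\ge O_t-2D-\lambda$. Hence
\begin{equation}\label{eq:short}
\Delta_t\le(2x+3D)/\hG .
\end{equation}
This also holds if $\lambda>1$ or $x>\hG/2$, since $\Delta_t\le1$.

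On $\{\Gamma_t\ge g,\ D\le g/2\}$ we have $\hG\ge g/2$, so $\Delta_t\le(4\eps\Lambda(g/2)+6D)/g$. If $D>g/2$, this bound is trivial. Since $\E D\le1.05\eps$ and $\Lambda\ge2$, we obtain \eqref{eq:power}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{proof}[Proof of (a)]
Put $v(w)=\sum_kw_k^2/(m_k+1)+w_{\rm new}^2/K_0$. For $b=b^*(w)$,
\[
\rho^2\le2\sum_{m_k>0}\frac{w_k^2}{m_k}+\frac{2w_{\rm new}^2}{K_0}\le4v(w),\qquad
\|w-b\|_2^2=\sum_{m_k=0}w_k^2+\frac{w_{\rm new}^2}{K_0}\le v(w).
\]
Taking $w=w(t)$ gives $r_t\le5\sqrt{v_t}$.

For a steady schedule and any $b$, the difference $r_u-\rho-\|w-b\|_2$ lies in $[u^{-1/2},3u^{-1/2}]$. Thus $r_t\le3r_u$ for $u\le t$, and every time is regular. Summing over the calibrated groups gives $|w_{\rm new}-w_{\rm new}(t)|\le\sqrt{K_0/t}$. Hence $v(w)\le2v(w(t))+4/t\le4v_t$, and $b=b^*(w)$ gives $r_t\le3\sqrt{v(w)}+3t^{-1/2}\le9\sqrt{v_t}$.
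\end{proof}

\begin{proof}[Proof of (b)]
Here $c,C>0$ denote constants that depend only on $\alpha$. Put $\beta=(1-\alpha)/4$, $\eta=\alpha\beta/3$ and $g_0=\eta/6$. Let the features $X=S$ be i.i.d.\ uniform on $\{1,2\}$. Group $k$ has a parameter $p_k\in I=[\alpha-2\eta,\alpha-\eta]$, independent of the scores. Given the scores and parameters, the labels are independent with
\[
\Prob(\theta=0\mid S=1)=p_k,\qquad\Prob(\theta=1\mid S=2)=\beta .
\]
Under law A, the $p_k$ are i.i.d.\ uniform on $I$. Under law B, draw $q$ uniformly from $[1/4,3/4]$; given $q$, each $p_k$ is independently the upper endpoint of $I$ with probability $q$, and the lower endpoint otherwise. Both laws satisfy Assumption~\ref{ass:he}.

Let $J_1,J_2\subseteq[t]$ be the candidates with scores $1$ and $2$. Put
\[
H_l=\sum_{i\in J_l}\theta_i,\qquad n=|J_2|,\qquad W=\sum_{i\in J_1}(\theta_i-1+\alpha).
\]
Let $\cO$ be the information available to the procedure. We show that $W$ is hard to predict, and that a valid procedure with a small shortfall predicts it.

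\emph{Step 1: under one of the two laws, $\E|W-\widehat W|\ge ct\sqrt{v_t}$ for every $\cO$-measurable $\widehat W$.}
We use the following fact. If $p$ is uniform on a fixed compact interval in $(0,1)$, any estimator from at most $m$ Bernoulli$(p)$ observations has mean absolute error at least $c/\sqrt{m+1}$. Indeed, for $a=c'/\sqrt{m+1}$ with $c'$ small, Pinsker's inequality bounds the total variation distance between the samples at $p$ and $p+a$ by $1/2$. The two risks then sum to at least $a/2$, and we integrate over $p$.

Under law A, write $W=\sum_kW_k$ by groups. The $W_k$ are independent given $\cO$; let $W_k'$ be conditionally independent copies. The inequalities of Khintchine and Jensen give
\[
2\E|W-\widehat W|\ge\E\Bigl|\sum_k(W_k-W'_k)\Bigr|\ge c\Bigl(\sum_k(\E|W_k-W_k'|)^2\Bigr)^{1/2}\ge c\Bigl(\sum_kd_k^2\Bigr)^{1/2},
\]
where $d_k=\E|W_k-\E[W_k\mid\cO]|$. Group $k$ has $\nu_k\sim\mathrm{Bin}(tw_k(t),1/2)$ candidates in $J_1$. Given $\cO$ and $p_k$, the variable $\alpha\nu_k-W_k$ is $\mathrm{Bin}(\nu_k,p_k)$. Its mean absolute deviation from any constant is at least $c\sqrt{\nu_k}$, so $d_k\ge c\sqrt{tw_k(t)}$. Jensen's inequality and the fact above, applied given the scores, also yield
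\[
d_k\ge\E\bigl[\nu_k\,|p_k-\E[p_k\mid\cO]|\bigr]\ge c\,tw_k(t)/\sqrt{m_k+1}.
\]
This accounts for the first two terms of $v_t$.

Under law B, also reveal the parameters and all labels of the calibrated groups. The information on $q$ then consists of $K_0$ Bernoulli$(q)$ observations. Given all that is revealed and $q$, the mean of $W$ is a known quantity minus $\eta q\sum_{m_k=0}\nu_k$. By Jensen's inequality and the same fact, $\E|W-\widehat W|\ge c\,tw_{\rm new}(t)/\sqrt{K_0+1}$. Choose the law with the larger bound.

\emph{Step 2: the shortfall controls underprediction.}
Given $R$, set $\widehat W=3\beta|R\cap J_2|$, so that $|W-\widehat W|\le2t$. Let
\[
\cA=\{t/3\le n\le2t/3,\ g_0t\le W\le2\eta t\},\qquad\cA'=\{H_2\le2\beta n\}.
\]
By Hoeffding's inequality, $\cA\cap\cA'$ fails with probability at most $Ce^{-ct}$. On $\cA$ we have $O_t\ge\Gamma_t\ge g_0$. Put
\[
\zeta=\E[\Delta_t(R);\Gamma_t\ge g_0]+\Prob\bigl((\cA\cap\cA')^c\bigr).
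\]
On $\cA\cap\cA'$, the rule with $\varphi(1)=1$ and $\varphi(2)=W/(4\beta n-H_2)\in[0,1]$ has zero surplus. Thus $tO_t\ge H_1+WH_2/(4\beta n-H_2)$. Bound this convex function of $H_2$ below by its tangent at $\beta n$. Since $R$ contains at most $H_1$ non-nulls from $J_1$, we get $t\Delta_t(R)\ge((W-\widehat W)/3+\xi)_+$, where
\[
\xi=\frac{4W(H_2-\beta n)}{9\beta n}-\sum_{i\in R\cap J_2}(\theta_i-\beta).
\]
The event $\cA$ is determined by $\cO$ and the labels in $J_1$. Given these, on $\cA$, the variable $\xi$ has mean zero and $|\xi|\le Ct$. Jensen's inequality therefore gives $\E(W-\widehat W)_+\le Ct\zeta$.

\emph{Step 3: validity controls overprediction.}
Let $\mathcal E=\{|R|\ge g_0t/2\}$. On $\cA\setminus\mathcal E$ the shortfall is at least $g_0/2$, so $\Prob(\mathcal E^c)\le C\zeta$. Given $\cO$, the mean of $\theta_i-1+\alpha$ is positive for $i\in J_1$ and equals $-3\beta$ for $i\in J_2$. On $\mathcal E$, therefore,
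\[
\E[\alpha-\FDP(R)\mid\cO]\le\E[W-\widehat W\mid\cO]/|R| .
\]
It follows that
\[
0\le\alpha-\E[\FDP(R)]\le\Prob(\mathcal E^c)+\frac{2\E(W-\widehat W)_+}{g_0t}-\frac{\E[(\widehat W-W)_+;\mathcal E]}t .
\]
With Step~2 this gives $\E|W-\widehat W|\le Ct\zeta$, so $\zeta\ge c\sqrt{v_t}$ by Step~1. Since $v_t\ge1/t$, the exponentially small term in $\zeta$ is absorbed for $t\ge t_0$.
\end{proof}

\section{Proofs for OHS$^+$}
\subsection{Proof of Proposition~\ref{prop:sat}}
\begin{proof}
The ratio $\mu(k)/k=\sum_i\min\{1/k,\alpha M\gamma_i\}$ decreases to zero by dominated convergence. If $|\cR_t^0|=k\ge k_0$, then by \eqref{eq:self} at least $k$ of the events $\{U_i\le\alpha M\gamma_ik\}$ occur. These events are independent of each other and of the data, and their probabilities sum to at most $\mu(k)$. So this has probability at most $\mu(k)^k/k!\le(e/6)^k\le2^{-k}$. Sum over the possible sizes.
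\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
If $h>\alpha$, the switch is never on and $\{\Gamma_t\ge g\}$ is empty for $g>8h$. So let $h\le\alpha$. We have $\delta\le1/(3T_0)$, $\ell>1$ and
\begin{equation}\label{eq:h}
h\ge h^2\ge400\bar r\ge400\rho\ge400\,T_0^{-1/2}.
\end{equation}
Hence $4\delta\le h/16$ and $\Lambda(h)^2\le5\ell$, so $\eps_t\Lambda(h)\le h/2$ at an eligible time. If the switch is on, then $\hG\ge h$, and at eligible times
\begin{equation}\label{eq:x}
\eps_t\le\eps_t\Lambda(\hG)\le x_t\le\hG/2 .
\end{equation}
Thus $\varphi_{x_t+\eps_t}$ is defined. The reserves are nonincreasing, which proves (a).

For (c), on $\{\Gamma_t\ge g,\ D_t\le g/2\}$ we have $\hG>4h$. The switch is then on, and the reserve is at most $2\eps_t\Lambda(\hG)$. So \eqref{eq:short} and the argument after it apply to $\mathcal S_t\subseteq\cR_t^+$.

For (b), fix $t$. If no time up to $t$ is eligible, then $\cR_t^+=\cR^0_t$. Otherwise let $u\le t$ be the last eligible time, and write $\eps,x,D$ for $\eps_u,x_u,D_u$. Let $F_0=\FDP(\cR_t^0)$, and let $F_1$ be the FDP of $\cR^+_t$ when the switch is on (zero if $\hG<h$). Averaging over the switch gives
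\[
F=(1-\chi(\hG))F_0+\chi(\hG)F_1 .
\]

Let $\cB$ be the orbit of the array under the permutations in Assumption~\ref{ass:he}. \emph{All probabilities and expectations below are conditional on $\cB$}, and we show $\E F\le\alpha$. The conditional law satisfies Assumption~\ref{ass:he}, so \eqref{eq:facts} and our lemmas apply to it. Let $\pi$ be the fraction of non-nulls in the whole array. Let $\bar\Gamma$ be the margin computed with equal weights on all $KN$ entries. Both are functions of $\cB$. Since $\Prob(\theta_i=0)=1-\pi$, \eqref{eq:facts} gives
\begin{equation}\label{eq:slack}
\E F_0\le\alpha\sum_i\gamma_i\{(1-\pi)+\pi(1-a_i)\}\le\alpha-\alpha\kappa\pi .
\end{equation}

\emph{Case 1: $\alpha\kappa\pi<4\delta$.}
Let $\pi_k$ be the non-null fractions of the blocks. Two given positions in one row are both non-null with probability at most $K^{-1}\sum_k\pi_k^2$. For positions in different rows the probability is $\sum_{k\ne l}\pi_k\pi_l/(K(K-1))$. Both are at most $K\pi^2$.

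Write $c_i=b_{L_i}/m_{L_i}$ for $i\le0$, so that $\sum c_i=1$ and $\sum c_i^2=\rho^2$. If $\hG\ge h$, then $\sum c_i\theta_i\ge h/\alpha$, and by \eqref{eq:h}
\[
\sum_{i\ne j}c_ic_j\theta_i\theta_j\ge h^2/\alpha^2-\rho^2\ge h^2/(2\alpha^2).
\]
Markov's inequality now gives
\[
\Prob(\hG\ge h)\le\frac{2K\alpha^2\pi^2}{h^2}\le\alpha\kappa\pi\,\frac{8K\delta}{\kappa^2h^2}=\alpha\kappa\pi\,\frac8{3T_0h^2}\le\alpha\kappa\pi .
\]
By \eqref{eq:slack}, $\E F\le\E F_0+\Prob(\hG\ge h)\le\alpha$.

\emph{Preparation for the other cases.}
From now on $\alpha\kappa\pi\ge4\delta$, so $\E F_0\le\alpha-4\delta$. Lemma~\ref{lem:dev}(b), with the calibration weights minus $1/(KN)$ as coefficients, gives $\|\hG-\bar\Gamma\|_{\psi_2}\le8\bar r$. Let $\eta=h^2/(32\ell)$, so that $12.5\,\bar r\sqrt\ell\le\eta\le h$. Each of the events
\[
\cA_1=\{|\hG-\bar\Gamma|\le\eta\},\qquad\cA_2=\{|\cR_t^0|\le B\},\qquad\cA_3=\{D\le h/4\}
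\]
fails with probability at most $\delta$. Indeed, the three probabilities are at most $2\delta^2$, $2^{-B}$ and $3\delta^4$, by the norm bound, Proposition~\ref{prop:sat} and Lemma~\ref{lem:mom}.

Suppose that the switch is on and $\cA_2$ holds. Let $p$ and $q$ be the numbers of non-nulls and nulls in $\cR_t^+$, divided by $u$. This set exceeds $\mathcal S_u$ by at most $B\le u\eps$ candidates. Therefore
\[
p+q\le2,\qquad p\ge\hG-D,\qquad\alpha p-(1-\alpha)q\ge(x+\eps)-D-\eps .
\]
By \eqref{eq:x}, Lemma~\ref{lem:fdp} applies to $F_1$ with $\Gamma=\hG$ and $d=D/\eps$.

\emph{Case 2: $\bar\Gamma>3h$.}
On $\cA_1\cap\cA_2$ we have $\chi(\hG)=1$, so $F-\alpha\le\eps\,\Xi(d)$. Elsewhere $F-\alpha\le1\le\eps\,\Xi(d)+2$. Since $\eps\ge8\rho\ge8T_0^{-1/2}$,
\[
\E F-\alpha\le-\eps/3+4\delta\le0 .
\]

\emph{Case 3: $\bar\Gamma\le3h$.}
On $\cA_1\cap\cA_2\cap\cA_3$, if $\chi(\hG)>0$ then $h\le\hG\le4h$ and $x=h/2$. The first inequality in \eqref{eq:fdp} gives $F_1\le\alpha-h/8$.

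Put $\bar\chi=\delta^{(2-\bar\Gamma/h)_+}$ and $\tau=\ell\eta/h=h/32$. The function $y\mapsto\delta^{(2-y/h)_+}$ has an $(\ell/h)$-Lipschitz logarithm and lies between $\chi$ and $\chi+\delta$. On $\cA_1$, therefore,
\[
e^{-\tau}\bar\chi-\delta\le\chi(\hG)\le e^\tau\bar\chi .
\]
Adding the three failure probabilities, we obtain
\begin{align*}
\E F&\le(1-e^{-\tau}\bar\chi)(\alpha-4\delta)+\delta+e^\tau\bar\chi(\alpha-h/8)+3\delta\\
&=\alpha+e^\tau\bar\chi\bigl\{\alpha-h/8-e^{-2\tau}(\alpha-4\delta)\bigr\}.
\end{align*}
Finally, $e^{-2\tau}(\alpha-4\delta)\ge\alpha-4\delta-h/16\ge\alpha-h/8$, so $\E F\le\alpha$. Averaging over $\cB$ proves (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Here $K\le T_0$, so $\kappa\ge1/(1+T_0)$, and $\ell$ and $B$ are $O(\log T_0)$. Also $\bar r=\rho=T_0^{-1/2}$, so $h=g/9$ is allowed for large $T_0$. All times are regular, and
\[
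48t^{-1/2}\le\eps_t\le24\bigl(T_0^{-1/2}+3t^{-1/2}\bigr).
\]
For $n_0$ large, every $t\ge n_0\log^2T_0$ is therefore eligible, and Theorem~\ref{thm:main}(c) applies. For OHS, use $O_t\ge\Gamma_t$ and the bound $\E|\cR_t^0|\le k_0+1$ from Proposition~\ref{prop:sat}.
\end{proof}

\section{Proofs for the Extensions}
Let $F_k$, $\widehat F_k$ and $F_{k,t}$ be the averages of $\theta\ind\{S\le\cdot\}$ over the whole block $k$, over its calibration part, and over its candidates up to time $t$. Empty averages receive weight zero. Every bound below also holds with $1-\theta$ in place of $\theta$.

\subsection{Proof of Proposition~\ref{prop:group}}
\begin{proof}
For group-specific rules, $\sup_\varphi|P_t\varphi-\widehat P\varphi|$ is at most
\[
\sum_k\Bigl\{w_k(t)\|F_{k,t}-F_k\|_\infty+|w_k(t)-b_k|+b_k\|\widehat F_k-F_k\|_\infty\Bigr\}.
\]
By Lemma~\ref{lem:dev}(a), the $k$th term has $\psi_2$ norm at most $8\{\sqrt{w_k(t)/t}+|w_k(t)-b_k|+b_k/\sqrt{m_k}\}$. Since $\sum_k\sqrt{w_k(t)}\le\sqrt K$, Lemma~\ref{lem:mom} holds with the new $r_t$. In the same way, $\|\hG-\bar\Gamma\|_{\psi_2}\le8\bar r$. The class of rules is invariant under relabeling the groups, so $\bar\Gamma$ is still a function of $\cB$. The remaining arguments use only \eqref{eq:path}, convexity of the class, and $\min\{r_t,\bar r\}\ge\rho$. The last holds because $\rho_1\ge\rho$.
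\end{proof}

\subsection{Proof of Proposition~\ref{prop:arb}}
\begin{proof}
The sets are nested because $e_u$ is nonincreasing and $u(t)$ is nondecreasing. Work along the planned stream, with $\eps=8\rho$. Let $D^\circ$ be the larger of $\|\sum_kb_k(\widehat F_k-F_k)\|_\infty$ and its analogue for nulls. Let $X_u$ be the larger of
\[
\Bigl\|\sum_kw_k^\circ(u)(F_{k,u}-F_k)\Bigr\|_\infty+|p_u-P_u\widehat\varphi|
\]
and its analogue. Then $D_u\le D^\circ+\|w^\circ(u)-b\|_1+X_u$. Arguing as in Lemma~\ref{lem:mom}, but with Lemma~\ref{lem:dev}(a), we get $\E e^{(D^\circ/\eps)^2}\le3$ and $\E e^{uX_u^2/81}\le3$. Hence $D_u\le D^\circ+e_u$ for all $u$, except on an event of probability at most $\sum_u1/(2T_0u^2)\le1/T_0$.

If $\eps>\alpha$, nothing is selected. Otherwise, outside the exceptional event, apply Lemma~\ref{lem:fdp} with $D=D^\circ+e_u$, $x=x_u$ and $d=D^\circ/\eps$ whenever $x_u\le\hG/2$. It gives
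\[
\FDP(\cR_u^\circ)-\alpha\le\eps\,\Xi(D^\circ/\eps),
\]
and this also holds for the empty set. The right side does not depend on $u$, so
\[
\E\Bigl[\max_u\FDP(\cR^\circ_u)\Bigr]\le\alpha-\eps/3+2/T_0\le\alpha .
\]
Every reported set is one of the $\cR_u^\circ$, whatever the arrival order. For power, $x_u\le(8\rho+e_u)\Lambda(\hG)$ and $\E D_u\le1.05(8\rho+e_u)$, so the argument from \eqref{eq:short} applies.
\end{proof}
\end{document}
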